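# Jeffreys' Prior Via Packing Numbers: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosal, Ghosh and Ramamoorthi showed that, on a compact parameter set of positive volume in a regular and strongly identifiable family, ratios of Hellinger packing numbers converge to Jeffreys' prior on subsets with null boundary. In this paper, we give a short, self-contained proof under the same assumptions. We count the points of a largest packing that lie in a small Hellinger ball, and integrate over the center of the ball. The proof uses no partition of the parameter space and no theorem on Euclidean packing asymptotics.

**Keywords and phrases:** Non-informative prior, Jeffreys' prior, packing number, Hellinger distance, double counting

---

## 1 Introduction

A natural candidate for a non-informative prior is the limit of uniform distributions on finer and finer packings of the model. Dembski (1990) studied such limits in compact metric spaces. Ghosal, Ghosh and Ramamoorthi (1997, Theorem 8.3.1) proved that on compact parts of a regular, strongly identifiable parametric family, packing in the Hellinger metric leads to Jeffreys' prior; see also Ghosh and Ramamoorthi (2003, Chapter 8). Our purpose is to give a simpler proof of this theorem. We do not consider their separate results on nuisance parameters and posterior consistency.

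The original proof covers the parameter set by cubes, shrinks the cubes to separate them, and bounds the Hellinger metric on each cube by two elliptic norms. The pieces are eventually reassembled by Riemann sums. The essential step, the asymptotic evaluation of the packing number of each piece, is quoted from Theorem IX of Kolmogorov and Tihomirov (1961). That theorem concerns Jordan measurable sets, so an arbitrary compact parameter set calls for an extension of it. Such extensions were obtained by Borodachov, Hardin and Saff (2007), through minimal Riesz energy, and by Cohn and Salmon (2021), who establish the limit for a cube and then pass to general sets. Hardin, Saff and Vlasiuk (2021) give a general framework for this passage from cubes to compact sets.

We work directly with one largest $\varepsilon$-packing in the Hellinger metric, and count its points in a ball of radius $R\varepsilon$. Let $N(R)$ be the number of points, more than one unit apart, that fit in a Euclidean ball of radius $R$. For small $\varepsilon$ the count is at most $N(R+1)$, because no more points fit. At almost every center in the set, it is eventually at least $N(R-1)$, because otherwise refilling the ball would give a larger packing. Integrating over the center yields the theorem. The existence of the packing constant, the variation of the Fisher information and the irregularity of the boundary are thus handled in one argument. The only analytic tools are Fatou's lemma and Lebesgue's density theorem.

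The individual devices are not new. Refilling a ball is the idea behind the completely saturated packings of Fejes Tóth, Kuperberg and Kuperberg (1998), who also absorb small errors by a dilation. Averaging a count over translates of a set is classical in packing theory. It appears in Section 5 of that paper, and Cohn and Salmon (2021, Proposition 2.9) use it to bound Euclidean packing numbers from below. Interchanging the center of a metric ball with a point in it, under an integral, is familiar from the uniqueness theorem of Christensen (1970) for uniformly distributed measures. The local expansion of the Hellinger distance is standard and is also used in the original proof. Our contribution is to combine these devices so that both the partition and the Euclidean limit theorem become unnecessary.

Section 2 fixes the notation. The theorem and its proof are in Section 3.

## 2 Preliminaries

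A subset of a metric space is *$\varepsilon$-dispersed* if its distinct points are at distance at least $\varepsilon$. For a totally bounded set $A$, the *packing number* $D(\varepsilon,A)$ is the largest size of an $\varepsilon$-dispersed subset of $A$. A subset attaining this size is an *$\varepsilon$-lattice* in $A$.

In $\mathbf R^d$, we write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $\omega$ for the volume of the unit ball and $\bar A$ for the closure of $A$. For $R>0$, let $N(R)$ be the largest number of points $v_i\in\mathbf R^d$ such that

$$\|v_i\|<R,\qquad \|v_i-v_j\|>1\quad (i\ne j).$$

For an extremal configuration, the closed unit balls about the $v_i$ cover the open ball of radius $R$. The balls of radius $1/2$ about them are disjoint and lie in the ball of radius $R+1/2$. Hence $R^d\le N(R)\le(2R+1)^d$, and

$$\gamma=\liminf_{R\to\infty}\frac{N(R)}{R^d}\tag{2.1}$$

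is positive and finite. We need nothing more about Euclidean packings.

We use the following textbook result; see Rudin (1987, Chapter 7).

**Theorem 2.1 (Lebesgue).** *If $E\subset\mathbf R^d$ is measurable, then almost every $\theta\in E$ is a density point of $E$, that is,*

$$\lim_{r\to0}\frac{\operatorname{vol}\{t\in E:\|t-\theta\|<r\}}{\omega r^d}=1.$$

## 3 Jeffreys' Prior

Consider densities $f(\cdot;\theta)$ relative to a $\sigma$-finite measure $\nu$, indexed by an open set $\Theta\subset\mathbf R^d$. All packing numbers and lattices in $\Theta$ refer to the Hellinger distance

$$H(s,t)=\big\|f^{1/2}(\cdot;s)-f^{1/2}(\cdot;t)\big\|_{L^2(\nu)}.$$

Our assumptions are those of Ghosal, Ghosh and Ramamoorthi (1997).

**(A1)** There are functions $\psi(\cdot;\theta)\in(L^2(\nu))^d$ such that, uniformly for $\theta$ in compact subsets of $\Theta$,

$$\big\|f^{1/2}(\cdot;\theta+h)-f^{1/2}(\cdot;\theta)-h^T\psi(\cdot;\theta)\big\|_{L^2(\nu)}=o(\|h\|)\quad\text{as }h\to0.$$

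**(A2)** The Fisher information $\mathbf I(\theta)=4\int\psi(x;\theta)\psi(x;\theta)^T\,\nu(dx)$ is positive definite and continuous in $\theta$.

**(A3)** For each compact $L\subset\Theta$ and each $\delta>0$,

$$\inf\{H(s,t):s,t\in L,\ \|s-t\|\ge\delta\}>0.$$

**Theorem 3.1** *Assume (A1)–(A3). If $\bar A$ is a compact subset of $\Theta$, then*

$$\lim_{\varepsilon\to0}\varepsilon^dD(\varepsilon,A)=\frac{\gamma}{2^d\omega}\int_{\bar A}\sqrt{\det\mathbf I(\theta)}\,d\theta.\tag{3.1}$$

*In particular, if $K\subset\Theta$ is compact with $\operatorname{vol}(K)>0$, and $Q\subset K$ satisfies $\operatorname{vol}(\partial Q)=0$, then*

$$\lim_{\varepsilon\to0}\frac{D(\varepsilon,Q)}{D(\varepsilon,K)}=\frac{\int_Q\sqrt{\det\mathbf I(\theta)}\,d\theta}{\int_K\sqrt{\det\mathbf I(\theta)}\,d\theta}.\tag{3.2}$$

Assertion (3.2) is Theorem 8.3.1 of Ghosal, Ghosh and Ramamoorthi (1997). The condition $\operatorname{vol}(K)>0$ is implicit there, since otherwise the right side is undefined. No condition is placed on the boundary of $K$.

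PROOF OF THEOREM 3.1. Choose a compact set $L\subset\Theta$ whose interior contains $\bar A$, and put

$$G(\theta)=\tfrac12\mathbf I(\theta)^{1/2},\qquad \mu(d\theta)=\omega^{-1}\det G(\theta)\,d\theta.$$

The right side of (3.1) is then $\gamma\mu(\bar A)$. By (A2), $G$ and $G^{-1}$ are bounded and uniformly continuous on $L$.

*Local coordinates.* The $L^2(\nu)$-norm of $h^T\psi(\cdot;s)$ is $\|G(s)h\|$. So (A1) and the triangle inequality give

$$H(s,t)=\|G(s)(t-s)\|+o(\|t-s\|)\tag{3.3}$$

uniformly for $s,t\in L$ as $\|t-s\|\to0$. In particular, $L$ is totally bounded under $H$. Also, $H(s,t)\ge m\|t-s\|$ on $L$ for some $m>0$. This follows from (3.3) for nearby points, and from (A3) and the boundedness of $L$ for the rest.

Write $u_\theta(t)=G(\theta)(t-\theta)/\varepsilon$. By (3.3) and the uniform continuity of $G$, for every fixed $C$,

$$H(s,t)/\varepsilon=\|u_\theta(s)-u_\theta(t)\|+o(1)\quad\text{as }\varepsilon\to0,\tag{3.4}$$

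uniformly over $\theta,s,t\in L$ with $\|s-\theta\|,\|t-\theta\|\le C\varepsilon$.

Now fix $R>1$, take an $\varepsilon$-lattice $S_\varepsilon$ in $A$, and define for $\theta\in L$

$$B_\varepsilon(\theta)=\{t\in L:H(\theta,t)<R\varepsilon\},\qquad n_\varepsilon(\theta)=\#\big(S_\varepsilon\cap B_\varepsilon(\theta)\big).$$

If $t\in B_\varepsilon(\theta)$ or $\|u_\theta(t)\|\le R$, then $\|t-\theta\|\le C\varepsilon$ with $C=R\max(1/m,\sup_L\|G^{-1}\|)$. Thus (3.4) applies to all such points of $L$.

*Double counting.* For small $\varepsilon$, the set $L$ contains all points within Euclidean distance $C\varepsilon$ of $A$. Hence (3.4), with $\theta=s\in A$, shows that $u_s(B_\varepsilon(s))$ lies between the Euclidean balls of radii $R-o(1)$ and $R+o(1)$ about the origin. The Jacobian of $u_s$ is $\varepsilon^{-d}\det G(s)$, and $\det G=(1+o(1))\det G(s)$ on $B_\varepsilon(s)$. Therefore $\mu(B_\varepsilon(s))=(1+o(1))(R\varepsilon)^d$, uniformly in $s\in A$. Since $s\in B_\varepsilon(\theta)$ exactly when $\theta\in B_\varepsilon(s)$,

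$$\int_Ln_\varepsilon\,d\mu=\sum_{s\in S_\varepsilon}\mu(B_\varepsilon(s))=(1+o(1))\,R^d\,\varepsilon^dD(\varepsilon,A).\tag{3.5}$$

*Upper bound on the count.* By (3.4), the images under $u_\theta$ of the points of $S_\varepsilon\cap B_\varepsilon(\theta)$ have norms at most $R+o(1)$ and mutual distances at least $1-o(1)$, uniformly in $\theta$. Multiply them by $1+1/(2R)$. For small $\varepsilon$, the norms are then below $R+1$ and the distances exceed $1$. So

$$n_\varepsilon(\theta)\le N(R+1)\quad\text{for all }\theta\in L.\tag{3.6}$$

Moreover, if $\theta\notin\bar A$, then $n_\varepsilon(\theta)=0$ as soon as $C\varepsilon$ is less than the Euclidean distance from $\theta$ to $\bar A$.

*Lower bound on the count.* Let $\theta\in\bar A$ be a density point of $\bar A$. For every $v\in\mathbf R^d$, the distance from $v$ to $u_\theta(A)$ tends to zero with $\varepsilon$. Otherwise, for some $\delta>0$ and arbitrarily small $\varepsilon$, the open ellipsoid $\{t:\|u_\theta(t)-v\|<\delta\}$ would miss $A$, and hence $\bar A$. This is impossible, because the ellipsoid fills a fixed fraction of a Euclidean ball about $\theta$ with radius proportional to $\varepsilon$.

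Take $k=N(R-1)$ points $v_1,\dots,v_k$ with norms below $R-1$ and mutual distances above $1$. Choose $t_i=t_i(\varepsilon)\in A$ with $u_\theta(t_i)\to v_i$. By (3.4), for small $\varepsilon$,

$$H(\theta,t_i)<(R-1)\varepsilon,\qquad H(t_i,t_j)>\varepsilon\quad(i\ne j).$$

By the triangle inequality, each $t_i$ is at Hellinger distance more than $\varepsilon$ from every point of $S_\varepsilon\setminus B_\varepsilon(\theta)$. Thus

$$\big(S_\varepsilon\setminus B_\varepsilon(\theta)\big)\cup\{t_1,\dots,t_k\}$$

is an $\varepsilon$-dispersed subset of $A$ with $D(\varepsilon,A)-n_\varepsilon(\theta)+k$ points. This number cannot exceed $D(\varepsilon,A)$. In view of Theorem 2.1, we have shown that

$$\liminf_{\varepsilon\to0}n_\varepsilon(\theta)\ge N(R-1)\quad\text{for almost every }\theta\in\bar A.\tag{3.7}$$

*Conclusion.* Along any sequence $\varepsilon\to0$, apply Fatou's lemma to $n_\varepsilon$ and to $N(R+1)-n_\varepsilon$ on the finite measure space $(L,\mu)$. By (3.5)–(3.7), and because $n_\varepsilon\to0$ off $\bar A$,

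$$\frac{N(R-1)}{R^d}\,\mu(\bar A)\le\liminf_{\varepsilon\to0}\varepsilon^dD(\varepsilon,A)\le\limsup_{\varepsilon\to0}\varepsilon^dD(\varepsilon,A)\le\frac{N(R+1)}{R^d}\,\mu(\bar A).$$

The two middle terms do not depend on $R$. By (2.1), both outer terms have lower limit $\gamma\mu(\bar A)$ as $R\to\infty$. This proves (3.1).

Finally, $\bar Q\setminus Q\subset\partial Q$ is a null set. Applying (3.1) to $Q$ and to $K$, and dividing, gives (3.2). ∎

**Remark 3.1** The convergence of the discrete priors follows without appeal to Dembski's theorem. With $K$ as in Theorem 3.1, let $\pi_\varepsilon$ be uniform on any $\varepsilon$-lattice in $K$, and let $\pi$ be Jeffreys' prior normalized on $K$. For every closed $F\subset K$, (3.1) gives

$$\pi_\varepsilon(F)\le\frac{D(\varepsilon,F)}{D(\varepsilon,K)}\longrightarrow\pi(F).$$

By the portmanteau theorem, $\pi_\varepsilon$ converges weakly to $\pi$.

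**Remark 3.2** The result does not depend on two choices of convention. First, the boundary of $Q$ may be taken relative to $K$, since we used only that $\bar Q\setminus Q$ is null. Second, dispersed sets may be defined by the strict inequality $H>\varepsilon$. The proof is then unchanged, because all new distances created in refilling the ball exceed $\varepsilon$.
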